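# Coloring the Intersection of Two Matroids via Simultaneous Exchange Properties

Claude

*Autonomous unpublished manuscript*

Suppose that a set of $n$ elements can be partitioned into $k\ge 2$ independent sets in each of two matroids. Aharoni and Berger conjectured that it can then be partitioned into $k+1$ common independent sets. Our main result is that $k$ common independent sets always cover all but $O(r\log k)$ elements, where $r=\lceil n/k\rceil$. For every $k\ge2$ there are instances in which $r/3$ elements must stay uncovered, so the bound is optimal up to the factor $\log k$. We also show that $k+O(k^{1/3}\log n)$ common independent sets cover all the elements. For $k\ge\log^2 n$, this improves on the bound $k+O(k^{4/5}\log^{1/5}n)$ of Arndt, Moseley, Pruhs, Swamy and Zlatin. Both results hold for arbitrary matroids and come with polynomial-time algorithms, the first deterministic and the second randomized.

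The proofs rest on two exchange properties that hold in two matroids at once. The first says that a base can be split off from each matroid so that the two bases nearly coincide, unless many new tight sets are created.

*Key words:* matroid intersection; exchange property; coloring; iterative rounding

---

**Introduction.** Let $\mathcal M_1,\mathcal M_2$ be matroids on a ground set $N$ of size $n$, with rank functions $r_1,r_2$, given by independence oracles. A matroid is *$k$-colorable* if its ground set is a union of $k$ independent sets. It is a *$k$-base matroid* if its ground set is a disjoint union of $k$ bases. We write $\chi(\mathcal M_1\cap\mathcal M_2)$ for the least number of common independent sets that cover $N$. We ask how much of the $k$-colorability of the two matroids is inherited by their intersection.

Restriction, deletion and contraction are written $\mathcal M|S$, $\mathcal M\backslash S$ and $\mathcal M/S$. The matroid polytope is $P(\mathcal M)=\{z\ge0: z(S)\le r_{\mathcal M}(S)\ \forall S\}$. See [17] for background.

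**Previous Results.** For two $k$-colorable partition matroids, $k$ colors suffice by König's edge-coloring theorem. The same holds for strongly base orderable matroids [8]. In general $k$ colors are not enough, and deciding whether they are takes exponentially many oracle calls [5]. Aharoni and Berger [1] proved by topological methods that $2k$ colors suffice. They conjectured that $k+1$ do (see [2]). Berger and Guo [6] refined the bound $2k$ to the sum of the two chromatic numbers.

The difficulty lies in the weakness of general exchange properties. Lee, Sviridenko and Vondrák [12] found two substitutes for the exchange properties of partition matroids. For one matroid, they generalized Rota's exchange property by means of matroid union. For two matroids, they decomposed the difference of two common independent sets into feasible paths and cycles. That decomposition is only fractional, because every element has to be repeated many times.

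Chekuri, Vondrák and Zenklusen [7] built a randomized rounding scheme on it, by cutting the paths at regular intervals. Using this scheme, Arndt et al. [3] obtained $k+O(k^{4/5}\log^{1/5}n)$ colors, the best published bound for large $k$ that we know of. They also gave a polynomial-time algorithm for $2k$ colors. Asymptotic results for the special case of Rota's basis conjecture had been proved by Pokrovskiy [16] and by Montgomery and Sauermann [15].

**Our Results and Techniques.** Our main result (Theorem 3.1) concerns two $k$-base matroids of rank $r$ on the same ground set. They have partitions into bases $A_1,\dots,A_k$ and $B_1,\dots,B_k$, respectively, that agree on all but

$$2r\,\bigl(\log_2\min\{k,2r\}+9\bigr)$$

of the $kr$ elements. This has three consequences.

- For any two $k$-colorable matroids, $k$ colors cover a $1-O(\log k/k)$ fraction of the elements, whatever the value of $n$. The Aharoni–Berger conjecture would give the fraction $1-1/(k+1)$.
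- A largest union of $k$ common independent sets of two matroids can be approximated within $1-O(\log k/k)$.
- Two $k$-base matroids of rank $r\ge2$ have $k-O(r\log r)$ disjoint common bases.

Our second result (Theorem 4.1) is that $\chi(\mathcal M_1\cap\mathcal M_2)\le k+O(k^{1/3}\log n)$ for any two $k$-colorable matroids. We do not settle the conjecture itself.

We remove one color class at a time, by rounding the uniform fractional point. As in [12, 7], long alternating paths have to be cut, and each cut may lose an element. The new feature is that the rounding is constrained to keep the *remaining* elements decomposable. A path is cut only when these constraints block all progress. Each blocking constraint is a new tight set of the remaining matroid, and it stays tight for the rest of the algorithm. A chain of tight sets has length at most $r$, so all $k$ classes together meet at most $2r$ such obstacles.

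Several ingredients come from earlier work. Dropping constraints with few fractional variables goes back to Beck and Fiala [4]. Counting along chains of tight sets is standard in iterative rounding [11]. Splitting a matroid at a tight set during rounding is the iterative refinement of Linhares, Olver, Swamy and Zenklusen [13]. Cutting alternating paths to meet a few linear constraints is familiar from budgeted matching [14].

In §1 we collect facts about tight sets. In §2 we prove the two exchange properties. We derive the main result in §3 and the coloring bound in §4. In §5 we give the lower bound.

## 1. Some Useful Properties of Matroid Polytopes.

We use three theorems of Edmonds (see [17, Chapters 40–42]).

- **(E1)** $\mathcal M$ is $k$-colorable if and only if $|S|\le k\,r_{\mathcal M}(S)$ for all $S$.
- **(E2)** $P(\mathcal M_1)\cap P(\mathcal M_2)$ is the convex hull of the common independent sets.
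- **(E3)** The union of $D$ copies of $\mathcal M$ is a matroid with polytope $[0,1]^N\cap D\cdot P(\mathcal M)$.

All polytopes below admit separation by submodular minimization. So in polynomial time we can find a vertex, find the smallest face containing a given point, and write a point as a convex combination of vertices [10].

Let $c>0$ and $z\in c\cdot P(\mathcal M)$. A set $S$ is *tight* for $z$ if $z(S)=c\,r_{\mathcal M}(S)$. Among the elements that lie in some tight set, call two equivalent if they lie in the same tight sets. The equivalence classes are the *cells* of $z$, so every tight set is a union of cells. Let $h(z)$ be the number of cells $C$ with $z(C)>0$.

**Lemma 1.1** *The cells are the differences of consecutive members of any maximal chain of tight sets. The weight $z(C)$ of a cell is an integer multiple of $c$. The number $h(z)$ is the largest number of distinct positive ranks in a chain of tight sets.*

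**Proof.** By submodularity, tight sets are closed under union and intersection. Let $\emptyset=S_0\subset\dots\subset S_m$ be a maximal chain, and let $S$ be tight. Then $S\subseteq S_m$, and the tight set $(S\cup S_{j-1})\cap S_j$ equals $S_{j-1}$ or $S_j$. So $S$ splits no difference $S_j\setminus S_{j-1}$, and these differences are the cells. Their weights are $c\,(r_{\mathcal M}(S_j)-r_{\mathcal M}(S_{j-1}))$. The last claim follows because every chain extends to a maximal one. □

For a $d$-base matroid $\mathcal M$ of rank $r$, we define $h(\mathcal M)=h(\mathbf 1)$, with $c=d$. Thus $h(\mathcal M)\le r$.

The *minors of a chain* $\emptyset=F_0\subset\dots\subset F_m=N$ are the matroids $(\mathcal M|F_j)/F_{j-1}$. We identify such a minor with its ground set $A=F_j\setminus F_{j-1}$ and write $r_A$ for its rank function.

**Lemma 1.2** *For every $S\subseteq N$, the minors $A$ of a chain satisfy $\sum_A r_A(S\cap A)\le r_{\mathcal M}(S)$, with equality for $S=N$. In particular, a union of independent sets of the minors is independent in $\mathcal M$.*

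**Proof.** By submodularity, the term for $A=F_j\setminus F_{j-1}$ is at most $r_{\mathcal M}(S\cap F_j)-r_{\mathcal M}(S\cap F_{j-1})$, with equality for $S=N$. Sum over $j$. □

A matroid $B$ of rank $R\ge1$ is *balanced* with *density* $\delta$ if $|B|=\delta R$ and $|S|\le\delta\, r_B(S)$ for all $S\subseteq B$. The next lemma is the classical principal partition (see [9]), which is computable in polynomial time.

**Lemma 1.3** *Every loopless matroid has a chain whose minors are balanced, with decreasing densities. The first density is $\max_{S\neq\emptyset}|S|/r_{\mathcal M}(S)$.*

**Proof.** Let $\delta$ be this maximum, and let $F$ be an inclusion-maximal set attaining it. Then $\mathcal M|F$ is balanced. Every nonempty $S\subseteq N\setminus F$ satisfies $|S|<\delta\, r_{\mathcal M/F}(S)$. So we can continue with $\mathcal M/F$. □

## 2. Simultaneous Exchange Properties of Two Matroids.

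**2.1 Coupled points.** Fix an integer $D\ge1$ and a set $Z\subseteq N$ of *cut* elements. A *coupled point* is a pair $x=(x^1,x^2)$ with

$$x^i\in[0,1]^N\cap D\cdot P(\mathcal M_i)\quad(i=1,2),\qquad x^1_e=x^2_e\quad(e\notin Z).$$

We will impose further linear constraints, called *guards*. We move $x$ through the resulting polytope $\Pi$ under the following *freezing rule*. Once a coordinate equals $0$ or $1$, or a set is tight for $x^i$, that equation is added to $\Pi$ for good. To *cut* an element is to add it to $Z$, which enlarges $\Pi$.

We associate a multigraph $G(x)$ with $x$. Its nodes include the cells of $x^1$ and of $x^2$ that contain a fractional coordinate. Its edges are as follows.

- Each fractional $e\notin Z$ gives one edge, joining its cell for $x^1$ to its cell for $x^2$.
- Each $e\in Z$ gives one edge for each $i$ with $x^i_e$ fractional. One end of this edge is the cell of $x^i$ containing $e$.

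Any end of an edge that has no cell is attached to a new leaf. The edges thus correspond to the fractional variables. Cells have integer weight, so every cell node has degree at least $2$.

A *thread* is a maximal path whose inner nodes have degree $2$ (its two ends may coincide), or a component that is a cycle. The threads partition the edges.

**Lemma 2.1** *Let $x$ be a vertex of $\Pi$. Consider the perturbations of the fractional variables that sum to zero on every cell. Suppose that $s$ further homogeneous linear equations suffice to make such a perturbation preserve all guards that hold with equality at $x$. Then $G(x)$ has at most $3s$ threads and at most $2s$ leaves.*

**Proof.** Let $G(x)$ have $m$ edges, $v$ cell nodes, $\lambda$ leaves and $q$ cycle components. A cycle alternates between cells of $x^1$ and cells of $x^2$. It is therefore even, and its cell equations are linearly dependent. So the perturbations form a space of dimension at least $m-v+q$.

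If this dimension exceeded $s$, some nonzero perturbation $g$ would preserve every constraint that holds with equality. Then $x\pm\varepsilon g\in\Pi$ for small $\varepsilon$, which is impossible at a vertex. Hence $m-v+q\le s$.

Counting degrees gives

$$2(m-v)=\lambda+\textstyle\sum_{\text{cells }C}(\deg C-2).$$

So $\lambda\le2s$. The threads other than cycle components have $\lambda+\sum_{\deg C\ge3}\deg C$ ends in total. This is at most $6(m-v)$, because $\deg C\le3(\deg C-2)$ when $\deg C\ge3$. So there are at most $3(m-v)+q\le3s$ threads. □

**Lemma 2.2** *Suppose that at some time a cell has exactly two fractional coordinates. Then they become integral at the same moment. Until then, they are the only fractional coordinates of a common cell.*

**Proof.** The cell is a difference of two tight sets. By the freezing rule, its weight and its other coordinates never change, so the two coordinates always sum to $1$. At any later time it is a union of cells, and none of those has exactly one fractional coordinate. □

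**2.2 Splitting off a base from both matroids.** The following is our main exchange property.

**Lemma 2.3** *Let $\mathcal M_1,\mathcal M_2$ be $d$-base matroids of rank $r$ on $N$, with $d\ge2$. In polynomial time we can find bases $T_i$ of $\mathcal M_i$ such that each $\mathcal M_i\backslash T_i$ is a $(d-1)$-base matroid of rank $r$, and*

$$|T_1\Delta T_2|\le s\left(\log_2\frac{2r}{s}+9\right),\qquad\text{where }\ s=\sum_{i=1}^2\bigl(h(\mathcal M_i\backslash T_i)-h(\mathcal M_i)\bigr).$$

*Here $0\le s\le2r$, and the bound is read as $0$ when $s=0$.*

**Proof.** We take $D=1$ and use the guards $\mathbf 1-x^i\in(d-1)P(\mathcal M_i)$. Guards that hold with equality are frozen too. Thus $x^i$ ranges over a face of

$$Q_i=\{z\in P(\mathcal M_i):\ \mathbf 1-z\in(d-1)P(\mathcal M_i)\}.$$

We start from $Z=\emptyset$ and $x^1=x^2=\mathbf 1/d$.

Suppose that $|S|=d\,r_i(S)$. Then the inequalities $x^i(S)\le r_i(S)$ and $|S|-x^i(S)\le(d-1)r_i(S)$ add up to an equation. So

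$$S\text{ is tight for both }x^i\text{ and }\mathbf 1-x^i.\tag{1}$$

This applies to $S=N$. By (E3), $Q_i$ is therefore the intersection of two base polytopes: that of $\mathcal M_i$, and that of the dual of the union of $d-1$ copies of $\mathcal M_i$. By (E2), $Q_i$ is integral. By (E1), its integer points are exactly the bases whose deletion leaves a $(d-1)$-base matroid of rank $r$.

*Counting the guards.* A perturbation preserves the tight guards of $\mathcal M_i$ if it sums to zero on each cell of $\mathbf 1-x^i$. Cells of weight zero have no fractional coordinate, so this amounts to $h(\mathbf 1-x^i)$ equations.

By (1), each of the $h(\mathcal M_i)$ cells of the vector $\mathbf 1$ is a union of cells of $x^i$. It is also a union of cells of $\mathbf 1-x^i$, at least one of which has positive weight. So within each cell of $\mathbf 1$, one of these equations follows from the others and from the cell equations of $x^i$. Hence Lemma 2.1 applies with

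$$s(x)=\textstyle\sum_i\bigl(h(\mathbf 1-x^i)-h(\mathcal M_i)\bigr)\ \ge\ 0.$$

The procedure below ends at an integer point $(\mathbf 1_{T_1},\mathbf 1_{T_2})$. A set $S$ that is tight for $\mathbf 1-x^i$ at any time stays tight. At the end it satisfies

$$|S\setminus T_i|=(d-1)\,r_i(S)\ \ge\ (d-1)\,r_i(S\setminus T_i)\ \ge\ |S\setminus T_i|.$$

So $S\setminus T_i$ is tight in $\mathcal M_i\backslash T_i$ and has the same rank as $S$. By Lemma 1.1, $s(x)\le s$ at all times.

*The first cuts.* Move to a vertex of $\Pi$. Cut one edge of every cycle component, and the first and last edges of every other thread. By Lemma 2.1, this makes at most $6s$ cuts.

Every uncut edge now lies in a component that is a path between two leaves. Call such a component a *segment*, and let its *length* be its number of uncut edges. There are at most $2r$ cell nodes, so the lengths add up to at most $2r$. By Lemma 2.2, when $x$ moves, each segment either remains a component or becomes entirely integral.

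*Halving the segments.* For $j=\lfloor\log_2 2r\rfloor,\dots,1,0$, move to a vertex of $\Pi$, and then cut a middle edge of every segment of length at least $2^j$. By induction, all lengths are below $2^j$ after round $j$.

At a vertex there are at most $s$ segments, because each has two leaves. So round $j$ makes at most $\min\{s,2r/2^j\}$ cuts. For $s\ge1$, the rounds with $2^j\le2r/s$ contribute at most $s(\log_2(2r/s)+1)$ cuts, and the other rounds contribute at most $2s$. Together with the first cuts, this gives $|Z|\le s(\log_2(2r/s)+9)$. For $s=0$, no cut is made.

After round $0$, every uncut element is frozen at $0$ or $1$. So $\Pi$ is the product of a face of $Q_1$ and a face of $Q_2$. We move to a vertex, which is an integer point $(\mathbf 1_{T_1},\mathbf 1_{T_2})$. It satisfies $T_1\Delta T_2\subseteq Z$. □

**2.3 Spreading the loss.** Lemma 2.3 gives no control over where the cuts fall. The next property does. In exchange, it keeps the remaining elements only approximately decomposable.

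**Lemma 2.4** *Let $1\le\ell<d$ be integers. Suppose that each of $\mathcal M_1,\mathcal M_2$ is a direct sum of balanced matroids, called blocks, of density at most $d$. In polynomial time we can sample a common independent set $T$ such that every block $B$, of rank $R$ and density $\delta$, satisfies:*

(i) $\mathbb E\,|T\cap B|\ \ge\ R\,(\delta/d-4/\ell^2)$;

(ii) *with probability one, $|B\setminus(S\cup T)|\ge(\delta-25\ell)\,(R-r_B(S))$ for all $S\subseteq B$.*

**Proof.** We take $D=\ell$ and $y=12\ell+12$. We start from $Z=\emptyset$ and $x^1=x^2=(\ell/d)\mathbf 1$.

For each block $B$ of $\mathcal M_i$, put $c=\delta(1-\ell/d)\ge\delta-\ell$. We maintain a chain in $B$, whose minors we call *pieces*. Each piece is *active* or *released*. An active piece $A$ carries the guards

$$(\mathbf 1-x^i)(S)\le c\,r_A(S)\quad(S\subset A),\qquad(\mathbf 1-x^i)(A)=c\,r_A(A).\tag{2}$$

Initially $B$ itself is the only piece, and it is active. The guards hold because $B$ is balanced. We run the procedure of Figure 1.

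> Repeat: replace $x$ by a random vertex of $\Pi$ with expectation $x$, and perform the first applicable operation.
>
> 1. If an active piece $A$ has a set $S\ne\emptyset,A$ with equality in (2), replace $A$ by the active pieces $A|S$ and $A/S$.
> 2. If an active piece has at most $y$ fractional coordinates, release it and drop its guards.
> 3. If an active piece exists, choose a *window*: a path of $2\ell+1$ edges of $G(x)$ all of whose nodes have degree $2$. Cut a uniformly random edge of the window.
> 4. Stop.
>
> Figure 1: Rounding with releasable guards

Each operation keeps $x$ in $\Pi$, and each is performed $O(n)$ times.

Suppose that operations 1 and 2 do not apply, and that there are $s$ active pieces. Each of them contributes a single equation, so Lemma 2.1 gives at most $3s$ threads. If $s=0$, then $x$ is integral. If $s\ge1$, then $G(x)$ has more than $sy/2$ edges, because an edge accounts for at most two coordinates. So some thread has more than $y/6=2\ell+2$ edges, and a window exists.

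The procedure therefore ends at an integer point $(\mathbf 1_{X_1},\mathbf 1_{X_2})$. Every move preserves expectations, so $\Pr[e\in X_i]=\ell/d$. Let $X=X_1\cap X_2$. Then $\mathbf 1_X/\ell\in P(\mathcal M_1)\cap P(\mathcal M_2)$. Using (E2), we sample a common independent set $T\subseteq X$ with these marginals.

*Proof of (i).* Suppose that an element $e$ lies in the current window. In at least one of the two directions from $e$, the next $\ell$ edges also lie in the window. Fix such a direction, and say that it is *sealed* if one of these $\ell$ edges is cut. This event is exactly $\ell$ times as likely as the cutting of $e$.

By Lemma 2.2, a sealed direction leads to a leaf within $\ell$ edges for as long as $e$ is fractional. So it is never fixed again. There are two directions, one for each matroid, and hence at most two sealings for $e$. Summing over all iterations, we get

$$\Pr[e\in Z]\ \le\ \frac2\ell\,\Pr[e\text{ ever lies in a window}].$$

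Let $B$ be a block of $\mathcal M_i$. We claim that at most $2R$ elements of $B$ ever lie in a window. Such an element belongs to a cell of $x^i$ with exactly two fractional coordinates. This cell is contained in $B$, because the intersection of a tight set with $B$ is tight. Its weight is at least $\ell$ and never changes. A later cell is either disjoint from it or contained in it, so different pairs give disjoint cells. Since $x^i(B)\le\ell R$, there are at most $R$ pairs. This proves the claim.

Hence $\mathbb E|Z\cap B|\le4R/\ell$. Because $X\supseteq X_i\setminus Z$,

$$\mathbb E|T\cap B|=\frac1\ell\,\mathbb E|X\cap B|\ \ge\ \frac{\delta R}{d}-\frac{4R}{\ell^2}.$$

*Proof of (ii).* We have $c-y\ge\delta-25\ell$, and we may assume that this last quantity is nonnegative. Let $A$ be a final piece of $B$, and put $\kappa_A=r_A(A)-r_A(S\cap A)$. When $A$ was released, (2) gave $(\mathbf 1-x^i)(A\setminus S)\ge c\,\kappa_A$. At most $y$ coordinates in $A$ changed afterwards. So

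$$|A\setminus(S\cup X_i)|\ \ge\ \max\{0,\ c\,\kappa_A-y\}\ \ge\ (c-y)\,\kappa_A.$$

Now sum over the pieces. We have $\sum_A\kappa_A\ge R-r_B(S)$ by Lemma 1.2, and $T\subseteq X_i$. □

## 3. Partitioning Algorithm.

The algorithm applies Lemma 2.3 repeatedly. The values of $s$ telescope, which gives our main result.

**Theorem 3.1** *Let $\mathcal M_1,\mathcal M_2$ be $k$-base matroids of rank $r\ge1$ on $N$. In deterministic polynomial time we can partition $N$ into bases $A_1,\dots,A_k$ of $\mathcal M_1$, and into bases $B_1,\dots,B_k$ of $\mathcal M_2$, so that*

$$\sum_{t=1}^k|A_t\setminus B_t|\ \le\ 2r\,\bigl(\log_2\min\{k,2r\}+9\bigr).$$

**Proof.** For $k=1$, take $A_1=B_1=N$. Otherwise apply Lemma 2.3, and put $A_1=T_1$ and $B_1=T_2$. Choose a bijection $\pi:N\setminus T_1\to N\setminus T_2$ that is the identity outside $T_1\cup T_2$. Use $\pi$ to regard $\mathcal M_2\backslash T_2$ as a matroid on $N\setminus T_1$. Recurse on this matroid and $\mathcal M_1\backslash T_1$, and map the second partition back by $\pi$.

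The sum in the theorem counts the elements that receive different indices in the two partitions. Such an element either lies in $T_1\Delta T_2$ or receives different indices in the recursive call. Let $s_1,\dots,s_{k-1}$ be the values of $s$ in the successive calls. The sum is then at most

$$\sum_t s_t\left(\log_2\frac{2r}{s_t}+9\right).$$

Each $s_t$ is the increase in the sum of the two values of $h$, and this sum never exceeds $2r$. So $\sum_t s_t\le2r$.

The numbers $p_t=s_t/2r$, together with $1-\sum_tp_t$, form a distribution on $k$ points. Its entropy is at most $\log_2k$, so $\sum_ts_t\log_2(2r/s_t)\le2r\log_2k$. This sum is also at most $2r\log_22r$, because each nonzero $s_t$ is at least $1$. □

**Corollary 3.1** *Let $\mathcal M_1,\mathcal M_2$ be matroids on $n\ge1$ elements. Let $k\ge2$, $r=\lceil n/k\rceil$ and $u=2r(\log_2\min\{k,2r\}+9)$. The following can be found in deterministic polynomial time:*

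(i) *$k$ common independent sets that cover all but $u$ elements, if both matroids are $k$-colorable;*

(ii) *at least $k-u$ disjoint common bases, if both are $k$-base matroids;*

(iii) *$k$ common independent sets whose union has at least $1-4(\log_2k+9)/k$ times the largest possible size, with no assumption on the matroids.*

**Proof.** (i) Add $kr-n$ new elements as coloops to both matroids, and truncate both to rank $r$. The condition in (E1) still holds and there are $kr$ elements, so we obtain $k$-base matroids. The sets $A_t\cap B_t\cap N$ are independent in both original matroids.

(ii) Every index $t$ with $A_t\neq B_t$ contributes at least $1$ to the sum in Theorem 3.1.

(iii) Apply matroid intersection to the two $k$-fold unions. This gives a largest set $N'$ that is $k$-colorable in each matroid, and $|N'|$ is at least the optimum. If $|N'|\le k$, use singletons. Otherwise apply (i) to $N'$, and note that $\lceil|N'|/k\rceil\le2|N'|/k$. □

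By (i), two $k$-colorable matroids satisfy $\chi(\mathcal M_1\cap\mathcal M_2)\le k+u$. So for matroids of bounded rank, the Aharoni–Berger conjecture holds up to an additive constant.

## 4. Coloring all the elements.

The elements left over in Corollary 3.1 are few, but they might lie in a flat of small rank and so need many colors. To color everything, we use Lemma 2.4 instead.

A *block system* for $\mathcal M_i$ on a set $U\subseteq N$ is a direct sum of balanced matroids on $U$ whose independent sets are all independent in $\mathcal M_i$. After removing a color class $T$, we replace each block $B$ by the minors that Lemma 1.3 gives for $B\backslash T$. By Lemma 1.2, the result is again a block system.

We would like every density to drop by $1$. The next lemma shows that, apart from the effect of $T\cap B$ being smaller than a base, this can fail only when the rank of the block shrinks.

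**Lemma 4.1** *Let $T$ be as in Lemma 2.4. Let $B$ be a block of rank $R$ and density $\delta$, and put $\eta=1-|T\cap B|/R\in[0,1]$. Every new block inside $B$, of rank $R'$ and density $\delta'$, satisfies $\delta'\le\delta$ and*

$$\delta'\ \le\ \delta-1+2\eta+50\ell\ln(R/R').$$

**Proof.** Let the new block be $F_j\setminus F_{j-1}$, and put $\rho=r_B(F_j)\ge R'$. Densities decrease along the chain, so $\delta'\rho\le|F_j|\le\delta\rho$. This gives $\delta'\le\delta$. It also settles the case $\rho<R/2$, in which $50\ell\ln(R/R')>1$.

Suppose that $\rho\ge R/2$. We count the elements of $B$, using Lemma 2.4(ii) with $S=F_j$:

$$\delta R=|T\cap B|+|F_j|+|B\setminus(F_j\cup T)|\ \ge\ (1-\eta)R+\delta'\rho+(\delta-25\ell)(R-\rho).$$

Therefore $\delta'\rho\le(\delta-1)\rho+\eta R+25\ell(R-\rho)$. Divide by $\rho$, and use $(R-\rho)/R\le1-R'/R\le\ln(R/R')$. □

The logarithmic terms telescope along the successive blocks of an element. So the error of order $\ell$ allowed in Lemma 2.4(ii) costs only $O(\ell\log n)$ in total, however many classes are removed.

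**Lemma 4.2** *Let $n\ge3$, and let $U\subseteq N$ be $k$-colorable in both matroids. Put $\ell=\lceil k^{1/3}\rceil$, $L=\lceil100\,\ell\ln n\rceil$ and $m=\lfloor k/20\rfloor$, and assume that $L\le k/100$. With probability at least $1-2n^{-9}$, we can find in polynomial time $m$ common independent sets whose removal from $U$ leaves a set that is $(k-m+L)$-colorable in both matroids.*

**Proof.** We start with the block systems given by Lemma 1.3, whose densities are at most $k$. Put $d_t=k+L-t$. In step $t=0,\dots,m-1$, we apply Lemma 2.4 to the two block systems with $d=d_t$, remove $T$, and update the blocks. We abort if some density then exceeds $d_{t+1}$. If we never abort, the remaining set is $d_m$-colorable by (E1).

Fix one of the matroids and an element $e$. While $e$ is uncolored, let $\delta_t$ and $R_t$ be the density and rank of its block before step $t$. Let $\eta_t$ be the value of $\eta$ for this block in step $t$. Put $a_t=\delta_t-(k-t)$. Then $a_0\le0$, and we must show that $a_t\le L$ throughout.

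Let $\xi_t=\eta_t$ if step $t$ is performed, $e$ is uncolored before it, and $a_t>0$. Otherwise let $\xi_t=0$. If $a_t>0$, then $\delta_t>d_t-L$. So by Lemma 2.4(i), the conditional expectation of $\xi_t$ given the past is at most $L/d_t+4/\ell^2$. Since $d_t\ge19m$ and $m\le\ell^3/20$, these bounds add up to at most

$$L/19+\ell/5\ \le\ 0.055\,L.$$

For $\xi\in[0,1]$ we have $\exp(\xi)\le1+1.72\,\xi$. It follows that $\mathbb E\exp(\sum_t\xi_t)\le\exp(L/10)$. By Markov's inequality,

$$\Pr\Bigl[\textstyle\sum_t\xi_t>L/5\Bigr]\le\exp(-L/10)\le n^{-10}.$$

Assume that $\sum_t\xi_t\le L/5$, and consider a time $\tau$ with $a_\tau>0$. Let $t_0<\tau$ be the last time with $a_{t_0}\le0$. Densities never increase, so $a_{t_0+1}\le1$. Applying Lemma 4.1 to the later steps, we obtain

$$a_\tau\ \le\ 1+\sum_{t_0<t<\tau}\left(2\xi_t+50\ell\ln\frac{R_t}{R_{t+1}}\right)\ \le\ 1+\frac{2L}5+50\ell\ln n\ \le\ L.$$

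A union bound over the $2n$ choices of the matroid and the element completes the proof. □

**Theorem 4.1** *Any two $k$-colorable matroids on the same $n\ge3$ elements satisfy*

$$\chi(\mathcal M_1\cap\mathcal M_2)\ \le\ k+O(k^{1/3}\log n).$$

*A randomized polynomial-time algorithm finds such a coloring with high probability.*

**Proof.** We may assume that $k\le n$. Starting from $k_0=k$, we apply Lemma 4.2 for as long as its hypothesis holds. Phase $j$ uses $m_j$ colors and replaces $k_j$ by

$$k_{j+1}=k_j-m_j+L_j\ \le\ 0.97\,k_j.$$

So there are $O(\log n)$ phases, and with high probability they all succeed. The geometric decrease also gives $\sum_jL_j=O(k^{1/3}\log n)$.

The hypothesis fails at the final value $k'$, so $k'=O(k^{1/3}\log n)$. Two $k'$-colorable matroids can be covered by $2k'$ common independent sets [1], and such a cover can be found in polynomial time [3, Theorem 1.4(a)]. The total number of colors is

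$$\textstyle\sum_jm_j+2k'\ =\ k+k'+\sum_jL_j\ =\ k+O(k^{1/3}\log n).$$

□

## 5. Tightness of analysis.

A loss linear in $r$ cannot be avoided in Theorem 3.1 or Corollary 3.1(i), however large $k$ is. The example is the standard one on $K_4$ (see [17, §42.6c]), with parallel edges added.

**Proposition 5.1** *For every $k\ge2$ and every $r$ divisible by $3$, there are two $k$-base matroids of rank $r$ in which any $k$ common independent sets leave at least $r/3$ elements uncovered.*

**Proof.** By taking direct sums, it suffices to treat $r=3$. Take $K_4$, and give each of the three edges at a vertex $v$ multiplicity $k-1$. Let $\mathcal M_1$ be the graphic matroid. Its ground set splits into two spanning trees of $K_4$ and $k-2$ copies of the star at $v$. Let $\mathcal M_2$ be the partition matroid with unit capacities whose parts correspond to the three perfect matchings of $K_4$. Each part has $k$ elements.

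If $k$ common independent sets covered all $3k$ elements, they would be disjoint common bases. Choosing one edge from each perfect matching of $K_4$ gives a star or a triangle, so every common base is a star. A star contains either zero or two edges of the triangle opposite $v$. So disjoint stars cannot cover the three edges of that triangle. □

We do not know whether the factor $\log k$ in Theorem 3.1 is needed. It comes entirely from the halving rounds in Lemma 2.3.

Theorem 4.1 is presumably far from tight, since the conjectured bound is $k+1$. If the cuts in Theorem 3.1 could be spread evenly over the flats of both matroids, then $k+O(\log k)$ colors would suffice. We have not been able to achieve this.
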